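# The Exact Regret Exponent of Re-initialized Thompson Sampling for Single-Input Linear Systems with Parameter-Dependent Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Linear Quadratic (LQ) control of a plant whose unknown parameter is redrawn from a prior at random times, with at most $T^\alpha$ expected jumps by time $T$. Ouyang, Gagrani and Jain state an $\tilde O(T^{(2+\alpha)/3})$ regret bound for their re-initialized Thompson sampling algorithm, TSDE-TV. We determine its worst-case regret exponent for single-input plants of every order $n$, over truncated Gaussian priors with contractive closed loops. The stated bound is tight if the jump times are independent of the parameter values. If the jump rate may depend on the current parameter, it fails for every $\alpha\in(0,1)$. Some tuning then achieves an exponent below one exactly when $\alpha<(n+1)/(n+3)$. The main tool is a sensitivity bound. Reweighting the prior by a factor of at most $L$ gives regret $\tilde O(L^{1/(n+2)}\sqrt D+L^{1/n}D^{(n-1)/(2n)})$ over $D$ stationary steps. The upper bounds allow any number of inputs. The lower bounds use one fixed prior for each $n$, with disconnected support.

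## I. Introduction

A Bayesian guarantee is an average over the plants that the prior generates. A changing system, however, need not stay equally long with each of them. Some operating conditions pass quickly, while others, such as faults, persist. Even when every new plant is a fresh draw from the prior, the plant in operation at a given time can have a very different law.

In this paper, we ask what this selection costs Thompson sampling (TS) in LQ control. For a stationary plant, $\sqrt T$ is the optimal order of regret up to logarithms [2]–[4]. Ouyang, Gagrani and Jain [1] gave a Bayesian bound of this order for TS with dynamic episodes (TSDE). Later variants relax the stability condition [5], allow more general noise [6], or have frequentist guarantees [7].

For jumping parameters, [1] restarts TSDE on a fixed schedule. The resulting algorithm, TSDE-TV, is analyzed by applying the stationary bound to each phase without a jump. This step needs the parameter of such a phase to follow the prior. The hypotheses of [1], fresh draws and jumps independent of the noise, do not ensure this. Luo, Gupta and Kolar [8] later obtained $\tilde O(\sqrt{ST})$ regret for $S$ switches by injecting noise and restarting adaptively. They also proved that a class of fixed-window algorithms is suboptimal under a variation budget. These results do not determine the regret of TSDE-TV.

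The question is tied to the prior sensitivity of TS. If the true law is at most $L$ times the prior, Bayesian regret grows by at most a factor $L$ [9]. Liu and Li [10] showed that $\sqrt L$ is the right factor for bandits with two actions and two models, under a smoothness condition. Bounds in total variation appear in [11]. We find that for a fixed truncated Gaussian prior in LQ control with contractive closed loops, the factor is at most $L^{1/(n+2)}$ up to logarithms, where $n$ is the state dimension. A second term takes over when $L$ is large relative to the horizon. Both terms are attained by single-input plants.

From this we obtain the exact worst-case exponent of TSDE-TV for such plants, for every polynomial jump budget and every value of its tuning parameter. For scalar plants and $T^\alpha$ jumps, the best tuning has exponent $\min\{1,\max\{(6+5\alpha)/9,\ 1/2+\alpha\}\}$. Thus $\sqrt T$ jumps can force nearly linear regret, where [1] states $\tilde O(T^{5/6})$.

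Several ingredients are borrowed. The predictable episode weights come from [1], and the determinant argument from [2]. Pairs of plants with a common closed loop are used in [12] and [3], and a rare alternative that TS seldom tests is used in [10]. Our new steps are a bound on the probability that TS stops exciting the plant, and a lattice prior that attains it. They are in the spirit of the classical theory of superefficiency [13].

## II. Problem Formulation

### A. Preliminaries: Stochastic Linear Quadratic Control

The plant and its cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q,R\succ0$, and independent $w_t\sim N(0,I)$. Write $\theta^\top=[A,B]$, $d=n+m$ and $z_t=[x_t^\top,u_t^\top]^\top$. Unmarked norms are Euclidean or operator norms.

For stabilizable $\theta$, let $S=S(\theta)$ be the positive definite solution of the Riccati equation, and put
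$$H=R+B^\top SB,\qquad G=-H^{-1}B^\top SA,\qquad \Gamma=\begin{bmatrix}I\\G\end{bmatrix}.$$
These are smooth functions of $\theta$. The optimal gain is $G(\theta)$, and the optimal average cost is $J(\theta)=\operatorname{tr}S(\theta)$. The Riccati equation says that, for all $x$ and $u$,
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top S(Ax+Bu)=x^\top Sx+(u-Gx)^\top H(u-Gx).\tag{1}$$

**Assumption 1.** The prior is $\mu_1=\bar\mu_1(\cdot\mid\Omega_1)$. Under $\bar\mu_1$, the columns of $\theta$ are independent Gaussian vectors with common covariance $\Sigma_1\succ0$. The set $\Omega_1$ is compact, has positive volume, and consists of stabilizable pairs.

**Assumption 2.** There is $\delta<1$ such that $\|A+BG(\theta')\|\le\delta$ for all $\theta,\theta'\in\Omega_1$.

These are Assumptions 1 and 3 of [1], with the norm in place of the spectral radius. The norm is what the proof in [1] uses; see also [5]. Our examples satisfy both versions.

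### B. Learning with a Stationary Parameter

For a fixed plant $\theta$ and initial state $x_1=x$, define the *loss* and its mean by
$$W_D=\sum_{t=1}^D\|u_t-G(\theta)x_t\|^2,\qquad r_D(\theta,x)=\mathbb E_{\theta,x}W_D.$$
By (1), regret and mean loss agree up to constant factors and boundary terms. Lemma 8 makes this precise.

### C. Learning with a Time-Varying Parameter

Now $x_1=0$, and the transition at time $t$ uses the parameter $\theta_t$.

**Assumption 3.** We have $\theta_1\sim\mu_1$, and there are indicators $j_t\in\{0,1\}$ for $t\ge2$. If $j_t=0$, then $\theta_t=\theta_{t-1}$. Given $(\theta_{1:t-1},j_{2:t})$ with $j_t=1$, the law of $\theta_t$ is $\mu_1$. The whole process $(j_t,\theta_t)$ is independent of the noise and of the controller's random seeds.

We call the jumps *exogenous* if, in addition, $(j_t)$ is independent of the sequence of values drawn from $\mu_1$. Put
$$N_T=\mathbb E\sum_{t=2}^Tj_t,\qquad R_{TV}(T)=\mathbb E\sum_{t=1}^T\big[c_t-J(\theta_t)\big].$$

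The symbols $c$ and $C$ denote positive constants that may change between uses. They may depend on the dimensions, the costs, the prior, and the parameters $\kappa,\alpha,q$ below. The symbols $\tilde O$ and $\tilde\Omega$ also hide fixed powers of the logarithm of the horizon.

## III. Thompson Sampling Based Control Policies

We recall the two algorithms of [1]. Let $\bar\mu_t$ be the Gaussian posterior obtained from $\bar\mu_1$ by treating the plant as stationary. It has mean $\hat\theta_t$ and independent columns with covariance $\Sigma_t$, where
$$\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+z_tz_t^\top.$$
Let $\mu_t=\bar\mu_t(\cdot\mid\Omega_1)$.

**TSDE** starts with $t_1=T_0=1$. At time $t_k$ it draws $\tilde\theta_k\sim\mu_{t_k}$. It applies $u_t=G(\tilde\theta_k)x_t$ for $t_k\le t<t_{k+1}$, where
$$t_{k+1}=\min\{t>t_k:\ t>t_k+T_{k-1}\ \text{ or }\ \det\Sigma_t<\tfrac12\det\Sigma_{t_k}\}$$
and $T_k=t_{k+1}-t_k$.

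**TSDE-TV** has a parameter $q>0$. It divides time into phases of lengths $\lceil l^q\rceil$, $l=1,2,\dots$. In each phase it runs a fresh copy of TSDE from the current state. We write
$$\beta=\frac q{1+q}\in(0,1).$$
Phases near time $T$ have length of order $T^\beta$.

## IV. Regret Analysis for Stationary Parameter

In this section the controller is TSDE with prior $\mu_1$, but the plant may follow another law. Define
$$\Phi(D,L)=\min\Big\{D,\ \max\big\{L^{\frac1{n+2}}D^{\frac12},\ L^{\frac1n}D^{\frac{n-1}{2n}}\big\}\Big\}.$$

**Theorem 1.**

(a) *Let Assumptions 1 and 2 hold, and fix $\kappa>0$. For all $D\ge2$, $L\ge1$, probability measures $\nu\le L\mu_1$, and $\|x\|^2\le\kappa\log D$,*
$$\int r_D(\theta,x)\,\nu(d\theta)\le\tilde O(\Phi(D,L)).$$

(b) *Let $m=1$, $Q=I$ and $R=1$. For each $n$ there are a prior satisfying Assumptions 1 and 2 and a family of disjoint sets with the following property. For all large $D$ and all $L\ge1$, some set $\mathcal R$ in the family satisfies*
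$$\mu_1(\mathcal R)\ge\tilde\Omega(1/L),\qquad \inf_{\|x\|\le1}\int r_D(\theta,x)\,\mu_1(d\theta\mid\mathcal R)\ge\tilde\Omega(\Phi(D,L)).$$

**Remark 1.** Reweighting $\mu_1$ to give $\mathcal R$ mass $\min\{1,L\mu_1(\mathcal R)\}$ shows that (a) is sharp. Applying (a) to the prior conditioned on a level set of $r_D$ gives, for $y\ge1$,
$$\mu_1\{\theta:r_D(\theta,0)\ge y\sqrt D\}\le\tilde O\big(y^{-n-2}+y^{-n}D^{-1/2}\big).$$
The Bayesian regret bound alone gives only $\tilde O(1/y)$.

We first collect the tools common to both parts. Fix $D$ and $x$. Let $\mathbb P$ be the law of the system when $\theta\sim\mu_1$. Let $\bar{\mathbb P}$ be its law when $\theta\sim\bar\mu_1$ and the controller is unchanged. Then $\mathbb P=\bar{\mathbb P}(\cdot\mid\theta\in\Omega_1)$.

Let $\mathcal F_k$ be the history just before $\tilde\theta_k$ is drawn. Bayes' rule at the stopping time $t_k$ gives two facts, as in [1, Lemma 4]:

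- Under $\mathbb P$, given $\mathcal F_k$, the variables $\theta$ and $\tilde\theta_k$ are independent with law $\mu_{t_k}$. We call this *exchangeability*.
- Under $\bar{\mathbb P}$, given $\mathcal F_k$, the law of $\theta$ is $\bar\mu_{t_k}$.

The weight $\tau_k=T_{k-1}+1$ is $\mathcal F_k$-measurable, and $T_k\le\tau_k$. We have $t_k=T_0+\dots+T_{k-1}$, and these summands include each of $1,\dots,T_{k-1}$. Hence, for integers $t\ge1$,
$$\tau_k\le3\sqrt{t_k},\qquad t_{k+1}\le3t_k,\qquad t\le\sum_{k:\,t_k\le t}\tau_k\le2t.\tag{2}$$
Put
$$\ell=16(n+5)\log D,\qquad \varepsilon_k=\|G(\tilde\theta_k)-G(\theta)\|^2,\qquad \omega_k(\theta')=\|\Sigma_{t_k}^{1/2}\Gamma(\theta')\|_F.$$

**Lemma 1.** *If $s$ is a fixed time or one of the times $t_k$, then*
$$\mathbb E\int\exp\Big(\tfrac1{16}\|\Sigma_s^{-1/2}(\theta'-\theta)\|_F^2\Big)\mu_s(d\theta')\le C.\tag{3}$$
*There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le CD^{-n-3}$ on which:*

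- *(G1) $\|x_t\|^2\le C\ell$ for $t\le3D$.*
- *(G2) $\sum_tx_tx_t^\top\succeq\frac N8I$ over every interval of $N\ge\ell$ steps in $[1,3D]$.*
- *(G3) $\|\Sigma_{t_k}^{-1/2}(\tilde\theta_k-\theta)\|_F^2\le\ell$ whenever $t_k\le D$.*

*Properties (G1) and (G2) hold with the same probability bound along any fixed parameter path in $\Omega_1$.*

**Lemma 2.** *For $\theta,\theta'\in\Omega_1$, we have $\|G-G'\|\le C\|\theta-\theta'\|$ and*
$$\|S-S'\|+\|G-G'\|^2\le C\big(\|(\theta-\theta')^\top\Gamma\|+\|(\theta-\theta')^\top\Gamma'\|\big),$$
*where primes denote evaluation at $\theta'$. In particular, on $\mathcal G$ and for $t_k\le D$,*
$$\varepsilon_k\le C\ell\|\Sigma_{t_k}\|,\qquad \varepsilon_k\le C\sqrt\ell\,\big(\omega_k(\theta)+\omega_k(\tilde\theta_k)\big).\tag{4}$$

**Lemma 3.** *On $\mathcal G$, the number $K_D$ of episodes begun by time $D$ is at most $C\ell\sqrt D$. Moreover, for $t\le D$ and $\eta>0$,*
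$$\sum_{t_k\le t}\tau_k\mathbf 1\{\omega_k(\tilde\theta_k)\ge\eta\}\le C\ell^2(\eta^{-2}+\sqrt t),\qquad \sum_{t_k\le t}\tau_k\,\omega_k(\tilde\theta_k)\le C\ell^2\sqrt t.\tag{5}$$

**Lemma 4.** *Let $\theta$ have independent Gaussian columns with arbitrary means and common covariance $\Sigma$, where $0<\lambda\le\|\Sigma\|\le\|\Sigma_1\|$. For $0<\varepsilon\le c$, the probability that*
$$\theta\in\Omega_1\quad\text{and}\quad\|\Sigma^{1/2}\Gamma(\theta)\|_F\le\varepsilon\lambda$$
*is at most the mean of*
$$\Psi_\varepsilon(\theta)=C(1+\|\theta\|)^n\min\{1,\varepsilon^n/|\det A|\}.$$
*Also, $\int\Psi_\varepsilon\,d\bar\mu_1\le C\varepsilon^n\log(1/\varepsilon)$.*

Lemmas 1–4 are proved in the appendix.

### A. The Upper Bound

A large gain error requires a direction that has been poorly excited. The next lemma shows that this is unlikely. It uses the fact that the prior has a bounded density with respect to a Gaussian.

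**Lemma 5.** *For $t\le D$ and $\lambda>0$,*
$$\mathbb P(\mathcal G,\ \|\Sigma_t\|\ge\lambda)\le\tilde O\big((\lambda\sqrt t)^{-n}\big).$$

*Proof.* We may assume $\lambda\le\|\Sigma_1\|$. Let $\eta=C_1\ell/\sqrt t$ with $C_1$ large. The claim is trivial unless $\lambda\sqrt t\ge C_2\ell^2$, where we take $C_2$ much larger than $C_1$. In that case $\varepsilon=\eta/\lambda$ is small enough for Lemma 4, and the first bound in (5) is at most $t/2$.

Let $X_k=\tau_k\mathbf 1\{t_k\le t,\ \|\Sigma_{t_k}\|\ge\lambda\}$, which is $\mathcal F_k$-measurable. Always $\sum_kX_k\le2t$. On the event in question $\sum_kX_k\ge t$, because the covariances decrease with time. Therefore
$$\begin{aligned}
\frac t2\,\mathbb P(\mathcal G,\|\Sigma_t\|\ge\lambda)
&\le\mathbb E\sum_kX_k\mathbf 1\{\omega_k(\tilde\theta_k)\le\eta\}
=\mathbb E\sum_kX_k\mathbf 1\{\omega_k(\theta)\le\eta\}\\
&\le C\,\bar{\mathbb E}\sum_kX_k\mathbf 1\{\theta\in\Omega_1,\ \omega_k(\theta)\le\varepsilon\lambda\}\\
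&\le C\,\bar{\mathbb E}\sum_kX_k\Psi_\varepsilon(\theta)
\le Ct\,\varepsilon^n\log(1/\varepsilon).
\end{aligned}$$
The equality is exchangeability. The last line applies Lemma 4 given $\mathcal F_k$. Since $\log(1/\varepsilon)\le C\ell$, the claim follows. ∎

*Proof of Theorem 1(a).* Write $\mathbb E_\nu$ for expectation when $\theta\sim\nu$, so that $\mathbb E_\nu\le L\mathbb E$ on nonnegative variables. Assumption 2 gives $\mathbb E_\nu W_D^2\le CD^2$. This proves the bound $CD$, so we may assume $L\le D^n$. By Cauchy–Schwarz, the event $\mathcal G^c$ then contributes at most $C$.

Let $t\in[1,D]$ and $\varepsilon\in[1/D,C]$ range over powers of two, and put
$$Z_{t,\varepsilon}=\mathbf 1_{\mathcal G}\sum_{k:\ t\le t_k<2t,\ t_k\le D}\tau_k\mathbf 1\{\varepsilon_k\ge\varepsilon\}.$$
By (G1) and (2),
$$W_D\mathbf 1_{\mathcal G}\le C\ell\Big(1+\sum_{t,\varepsilon}\varepsilon Z_{t,\varepsilon}\Big).$$

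By (4), an episode counted in $Z_{t,\varepsilon}$ has $\|\Sigma_{t_k}\|\ge c\varepsilon/\ell$. Also, one of $\omega_k(\theta)$ and $\omega_k(\tilde\theta_k)$ is at least $c\varepsilon/\sqrt\ell$. Dropping $\mathbf 1_{\mathcal G}$ and using exchangeability, we get
$$\mathbb EZ_{t,\varepsilon}\le2\,\mathbb E\sum_{k:\ t\le t_k<2t,\ t_k\le D}\tau_k\mathbf 1\Big\{\|\Sigma_{t_k}\|\ge\frac{c\varepsilon}\ell,\ \omega_k(\tilde\theta_k)\ge\frac{c\varepsilon}{\sqrt\ell}\Big\}.$$
This sum vanishes unless $\|\Sigma_t\|\ge c\varepsilon/\ell$. It is bounded by (5) on $\mathcal G$, and by $4t$ everywhere. Lemma 5 gives
$$\mathbb EZ_{t,\varepsilon}\le\tilde O\big((\varepsilon^{-2}+\sqrt t)(\varepsilon\sqrt t)^{-n}\big)+CD^{-n-2}.$$
With $y=\varepsilon\sqrt t$, it follows that
$$\varepsilon\,\mathbb E_\nu Z_{t,\varepsilon}\le C+\tilde O\Big(\min\big\{y\sqrt t,\ L\sqrt t\,y^{-n-1}+Ly^{1-n}\big\}\Big).$$

Let $y_0=\max\{L^{1/(n+2)},(L/\sqrt t)^{1/n}\}$. Use the first entry of the minimum when $y\le y_0$, and the second otherwise. In both cases the minimum is at most $2y_0\sqrt t$, which is nondecreasing in $t$. Summing over the $O(\ell^2)$ pairs $(t,\varepsilon)$ completes the proof. ∎

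### B. The Lower Bound

We build a prior under which most optimal gains lie very near a lattice. Once TSDE has found the right lattice point, it almost stops exploring. Beside each such plant we place a rare one that has the same closed loop under the lattice gain, but a different optimal gain.

Let $m=1$, $Q=I$, $R=1$ and $g(\theta)=G(\theta)^\top\in\mathbb R^n$. At the plant $\theta_\infty=(\frac12I,0)$ we have $S=\frac43I$, $\partial_Ag=0$ and $\partial_Bg=-\frac23I$. Apply the inverse function theorem to
$$(h,A,B)\mapsto(h,\ A+Bh^\top,\ g(A,B)).$$
For $(h,F,g)$ near $(0,\frac12I,0)$, we obtain a plant $\psi_h(F,g)$ with $A+Bh^\top=F$ and optimal gain $g^\top$. The maps $\psi_h$ are uniformly Lipschitz, and their absolute Jacobians are bounded above and away from zero. Also $\psi_h(F,0)=(F,0)$.

Consider all pairs $(D,y)$ of powers of two with
$$D\ge D_0,\qquad b^3\le y\le\sqrt D,\qquad\text{where } b=(\log D)^{20}.$$
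Number them $i=i_0,i_0+1,\dots$ in order of increasing $D$. We choose $i_0$ large and then $D_0$ large. For the $i$th pair put
$$\rho=i^{-3},\qquad \Lambda^2=\frac y{b\sqrt D},\qquad \Delta=\frac\Lambda b,\qquad p=\frac1b\max\{y^{-2},D^{-1/2}\}.$$
Then $i\le\ell^2$ and $\Lambda\le b^{-1/2}\le\ell^{-6}\le\rho$.

Let $(h,F,v)$ range over
$$h\in\Lambda\mathbb Z^n,\ \ \|h\|\le\rho,\qquad \|F-(\tfrac12+\tfrac1i)I\|_F\le\rho,\qquad v\in\mathbb R^n,\ \ \|v\|\le1.$$
With $\mathbf e_1$ the first coordinate vector, define a *common* plant and a *rare* plant by
$$\theta^{\rm c}=\psi_h\Big(F,\ h+\frac\Delta yv\Big),\qquad \theta^{\rm r}=\psi_h\Big(F,\ h+\Delta\mathbf e_1+p^{1/n}\frac\Delta yv\Big).\tag{6}$$
The optimal gain determines $h$, $v$ and the type, so these plants are all distinct. Let the *island* $\mathcal I_i$ consist of all of them, and let $\mathcal R_i$ consist of the rare ones. Take $\bar\mu_1$ standard Gaussian and
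$$\Omega_1=\{\theta_\infty\}\cup\bigcup_i\mathcal I_i.$$

On $\mathcal I_i$ we have $\|A-(\frac12+\frac1i)I\|+\|B\|+\|g\|\le Ci^{-3}$, with $C$ depending only on $n$. Hence $\Omega_1$ is compact, and Assumptions 1 and 2 hold with $\delta=3/4$. Changing variables in (6) gives
$$\mu_1(\mathcal I_i)\asymp\rho^{n^2+n}(by)^{-n}\ge\tilde\Omega(y^{-n}),\qquad \mu_1(\mathcal R_i)\asymp p\,\mu_1(\mathcal I_i).\tag{7}$$

Different islands are easy to tell apart. Under any gain that TSDE uses, the closed loops of plants in islands $i<i'\le\infty$ differ by $(\frac1i-\frac1{i'})I+O(i^{-3})$. Here island $\infty$ is $\{\theta_\infty\}$. The least singular value of this difference is at least $1/(4i^2)$. Thus, for $\theta\in\mathcal I_i$ and $\theta'\in\Omega_1\setminus\mathcal I_i$,
$$\|\Sigma_s^{-1/2}(\theta'-\theta)\|_F^2\ge\frac1{16i^4}\sum_{t<s}\|x_t\|^2.\tag{8}$$

Fix an island $\mathcal I$ with parameters $(D,y)$ and rare set $\mathcal R$, and let $\|x\|\le1$. Limits below are as $D\to\infty$, uniformly in $y$ and $x$. Put $\Xi=\ell^{27}\Lambda^{-2}$ and
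$$\mathcal Q_h=\Big\{\sum_{t\le D}(u_t-h^\top x_t)^2\le\Xi\Big\}.$$

**Lemma 6.** *Under $\mathbb P_{\mathcal I}=\mathbb P(\cdot\mid\theta\in\mathcal I)$, with probability $1-o(1)$, the plant is common and $\mathcal Q_h$ holds for its lattice point $h$.*

*Proof.* By (7), $\mathbb P_{\mathcal I}(\mathcal G^c)\le CD^{-3}$ and $\mathbb P_{\mathcal I}(\theta\in\mathcal R)\le Cp\to0$. On $\mathcal G$, (8), (G2) and (G3) show that $\tilde\theta_k\in\mathcal I$ whenever $C\ell^9<t_k\le D$.

*Step 1: a square-root bound at all times.* Exchangeability allows $\omega_k(\theta)$ to be replaced by $\omega_k(\tilde\theta_k)$ in
$$\mathbb E\big[\tau_k\mathbf 1\{t_k\le t,\ \theta\in\mathcal I,\ \tilde\theta_k\in\mathcal I\}\,\omega_k(\theta)\big].$$
Since $\omega_k\le C$, (4) and (5) give
$$\mathbb E_{\mathcal I}\Big[\mathbf 1_{\mathcal G}\sum_{t_k\le t}\tau_k\varepsilon_k\Big]\le C\ell^9+C\sqrt\ell\ \mathbb E_{\mathcal I}\sum_{t_k\le t}\tau_k\omega_k(\tilde\theta_k)\le C\ell^9\sqrt t.$$
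Apply Markov's inequality at each power of two $t\le D$. With probability $1-O(1/\ell)$,
$$\sum_{t_k\le t}\tau_k\varepsilon_k\le2\ell^{11}\sqrt t\qquad\text{for all }t\le D.\tag{9}$$

*Step 2: rare samples.* Let $U=\sum_{t_k\le D}\tau_k\mathbf 1\{\tilde\theta_k\in\mathcal R\}$. By exchangeability and (7),
$$\mathbb E_{\mathcal I}U\le2D\mu_1(\mathcal R)/\mu_1(\mathcal I)\le CpD.$$
If $p=1/(by^2)$, this gives $\Lambda^2\Delta^2\,\mathbb E_{\mathcal I}U\le Cb^{-5}$. If $p=1/(b\sqrt D)$, we count episodes instead:
$$\mathbb P_{\mathcal I}(U>0)\le\frac{\mathbb E[K_D\mathbf 1\{\theta\in\mathcal R\}]}{\mu_1(\mathcal I)}\le C\ell\sqrt D\,p+CD^{-2}\to0.$$
In both cases $\Delta^2U\le\Lambda^{-2}$ with probability $1-o(1)$.

From now on assume this bound, (9), $\mathcal G$, and that $\theta$ is common. Put $\tilde u_t=u_t-G(\theta)x_t$. Call an episode with $t_k\le D$, and each of its steps, *near* if $\varepsilon_k<\Lambda^2/4$, and *far* otherwise.

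A near sample in $\mathcal I$ has the same lattice point as $\theta$. Its error $\varepsilon_k$ is at most $4\Delta^2/y^2$ if it is common, and at most $4\Delta^2$ if it is rare. Since $D\Delta^2/y^2\le\Lambda^{-2}$, we get
$$\sum_{t\text{ near}}\tilde u_t^2\le C\ell\big(\ell^9+D\Delta^2/y^2+\Delta^2U\big)\le C\ell^{10}\Lambda^{-2}.\tag{10}$$

*Step 3: far samples.* Let $k$ be the last far episode, if there is one, and let $s=t_{k+1}-1$. We claim that
$$\sum_{t\le s}\tilde u_t^2\le C\ell^{26}\Lambda^{-2}.\tag{11}$$
If $t_k\le\ell^{28}\Lambda^{-4}$, this follows from (9) and (G1).

Otherwise, (9) bounds the number of far steps by $8\ell^{11}\sqrt{t_k}/\Lambda^2\le8s/\ell^3$. For large $D$, (G1) and (G2) then give
$$\sum_{t\le s,\ t\text{ near}}x_tx_t^\top\succeq\frac s{16}I.\tag{12}$$
Let $e=(e_x,e_u)$ be a leading unit eigenvector of $\Sigma_{t_k}$. Episode $k$ is far, so (4) gives $e^\top\Sigma_{t_k}^{-1}e\le C\ell\Lambda^{-2}$.

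The determinant test has not fired at time $s$. Together with $\Sigma_s\preceq\Sigma_{t_k}$, this implies $\Sigma_s^{-1}\preceq2\Sigma_{t_k}^{-1}$. Bounding the last step by (G1), we obtain
$$\sum_{t\le s}(e^\top z_t)^2\le C\ell\Lambda^{-2}.\tag{13}$$

Write $e^\top z_t=f^\top x_t+e_u\tilde u_t$, where $f=e_x+g(\theta)e_u$. Summing over near steps, (10), (12) and (13) yield $s\|f\|^2\le C\ell^{10}\Lambda^{-2}$. Hence $\|f\|\le1/2$ for large $D$, and so $|e_u|\ge c$. Summing now over all steps,
$$e_u^2\sum_{t\le s}\tilde u_t^2\le2\sum_{t\le s}(e^\top z_t)^2+C\ell s\|f\|^2\le C\ell^{11}\Lambda^{-2}.$$
This proves (11).

By (10) and (11), $W_D\le C\ell^{26}\Lambda^{-2}$. Finally $\|g(\theta)-h\|\le\Delta/y$, so the sum defining $\mathcal Q_h$ is at most $2W_D+C\ell\Lambda^{-2}$. This is at most $\Xi$ for large $D$. ∎

The next lemma shows that TSDE behaves in the same way on the rare plants, where this behavior is costly.

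**Lemma 7.** *For large $D$,*
$$\int r_D(\theta,x)\,\mu_1(d\theta\mid\mathcal R)\ge c\,y\sqrt D/b^3.$$

*Proof.* Compare the two plants in (6) with the same $(h,F,v)$. They share the matrix $A+Bh^\top$, so
$$(\theta^{\rm r}-\theta^{\rm c})^\top z_t=(B^{\rm r}-B^{\rm c})(u_t-h^\top x_t),\qquad \|B^{\rm r}-B^{\rm c}\|\le C\Delta.$$
Stop the record just after the first input that makes $\sum_t(u_t-h^\top x_t)^2$ exceed $\Xi$, or after $u_D$ if that is earlier. The stopped record determines $\mathcal Q_h$. It does not contain the transition caused by its last input.

The controller is the same under both plants. By the chain rule, the Kullback–Leibler divergence between the two stopped laws is at most $C\Delta^2\Xi=C\ell^{27}/b^2\to0$. Pinsker's inequality gives
$$\mathbb P_{\theta^{\rm r},x}(\mathcal Q_h^c)\le\mathbb P_{\theta^{\rm c},x}(\mathcal Q_h^c)+o(1).$$

Given either type, the prior law of $(h,F,v)$ is within constant factors of uniform. So Lemma 6 implies $\mathbb P(\mathcal Q_h\mid\theta\in\mathcal R)\to1$. By (7), also $\mathbb P(\mathcal G\mid\theta\in\mathcal R)\to1$.

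A rare plant has $\|g(\theta)-h\|\ge\Delta/2$. On $\mathcal Q_h\cap\mathcal G$, therefore,
$$W_D\ge\frac12\sum_{t\le D}\big((g(\theta)-h)^\top x_t\big)^2-\Xi\ge\frac{\Delta^2D}{64}-\Xi.$$
Here $\Delta^2D=y\sqrt D/b^3$, and $\Xi/(\Delta^2D)=\ell^{27}b^4/y^2\le\ell^{27}/b^2\to0$. ∎

*Proof of Theorem 1(b).* The family consists of the sets $\mathcal R_i$. Loss is nondecreasing in the horizon, so we may round $D$ down to a power of two.

Let $y^*=\Phi(D,L)/\sqrt D\in[1,\sqrt D]$. Choose an island $(D,y)$ with $y^*/2\le y\le2\max\{y^*,b^3\}$. Lemma 7 gives the bound on the loss. Since $y^*\le\max\{L^{1/(n+2)},(L/\sqrt D)^{1/n}\}$, (7) gives
$$\mu_1(\mathcal R)\ge\tilde\Omega\big(y^{-n-2}+y^{-n}D^{-1/2}\big)\ge\tilde\Omega(1/L).\qquad∎$$

## V. Regret Analysis for Time-Varying Parameter

We turn to TSDE-TV. Define
$$\gamma_0=\min\Big\{1,\ \max\Big\{\alpha+\beta,\ 1-\frac\beta2\Big\}\Big\},$$
$$\gamma=\min\Big\{1,\ \max\Big\{\alpha+\beta,\ \ 1-\frac\beta2+\frac\alpha{n+2},\ \ 1-\frac\beta2+\frac{\alpha-\beta/2}n\Big\}\Big\}.$$
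Apart from the cap at one, $\gamma_0$ is the exponent in [1, Theorem 2].

**Theorem 2.** *Let $\alpha\in(0,1)$ and $q>0$.*

(a) *Under Assumptions 1–3, if $N_T\le T^\alpha$, then $R_{TV}(T)\le\tilde O(T^\gamma)$.*

(b) *Take the single-input system and the prior of Theorem 1(b). There is a jump process satisfying Assumption 3, with $N_T\le T^\alpha$ for every $T$, such that $R_{TV}(T)\ge\tilde\Omega(T^\gamma)$ for all large $T$.*

(c) *If the jumps are required to be exogenous, both statements hold with $\gamma_0$ in place of $\gamma$.*

**Corollary 1.** *For single-input plants under Assumptions 1–3 with $N_T\le T^\alpha$, the best worst-case exponent over all tunings is*
$$\min_{q>0}\gamma=\begin{cases}\dfrac{2+\alpha}3+\dfrac{2\alpha}{3(n+2)},&0<\alpha\le\dfrac{n+2}{n+7},\\[2ex]\dfrac{2n+(n+3)\alpha}{3n+1},&\dfrac{n+2}{n+7}\le\alpha\le\dfrac{n+1}{n+3},\\[2ex]1,&\dfrac{n+1}{n+3}\le\alpha<1.\end{cases}$$
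*For exogenous jumps it is $(2+\alpha)/3$.*

**Remark 2.** The tuning in [1, Corollary 1] is $\beta=2(1-\alpha)/3$. It gives $\gamma>(2+\alpha)/3$ for every $\alpha\in(0,1)$, and $\gamma=1$ once $\alpha\ge(n+1)/(n+4)$. That corollary therefore needs a further hypothesis, such as exogenous jumps. Under that hypothesis, no choice of $q$ improves its exponent.

We first reduce regret to loss. Let $\mathcal L_T=\mathbb E\sum_{t\le T}\|u_t-G(\theta_t)x_t\|^2$.

**Lemma 8.** *Let Assumptions 1–3 hold.*

(i) *Given the whole process $(j_t,\theta_t)$, the density of $x_s$, $s\ge2$, lies between $c\mathbf 1\{\|x\|\le1\}$ and $Ce^{-c\|x\|^2}$.*

(ii) *$c\mathcal L_T-C(1+N_T)\le R_{TV}(T)\le C\mathcal L_T+C(1+N_T)$.*

(iii) *The law of $\theta_s$ is at most $(1+N_s)\mu_1$. For exogenous jumps it equals $\mu_1$.*

*Proof.* (i) Condition on the process. Write $x_s=\xi+w_{s-1}$, where $\xi$ is independent of $w_{s-1}$ and $\|\xi\|\le\sum_{t\le s-2}\delta^{s-1-t}\|w_t\|$. Convexity gives $\mathbb Ee^{c\|\xi\|^2}\le C$ for some $c\le1/2$.

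The density of $x_s$ is $(2\pi)^{-n/2}\mathbb Ee^{-\|x-\xi\|^2/2}$. The upper bound follows from $\frac12\|x-\xi\|^2\ge\frac c2\|x\|^2-c\|\xi\|^2$. The lower bound follows from Jensen's inequality.

(ii) Sum (1) over time. The regret equals the expected sum of the control errors weighted by $H(\theta_t)$, plus
$$\sum_{t=2}^T\mathbb E\big[x_t^\top(S(\theta_t)-S(\theta_{t-1}))x_t\big]-\mathbb E\big[x_{T+1}^\top S(\theta_T)x_{T+1}\big].$$
By (i), this has absolute value at most $C(1+N_T)$. Also $cI\preceq H\preceq CI$.

(iii) For a measurable set $\Theta$,
$$\Pr(\theta_s\in\Theta)\le\Pr(\theta_1\in\Theta)+\sum_{t=2}^s\Pr(j_t=1,\theta_t\in\Theta)=(1+N_s)\mu_1(\Theta).$$
For exogenous jumps, condition on $(j_t)$. ∎

The next two lemmas use the prior of Section IV-B. In the first, the plant simply stops jumping while it lies in a rare set.

**Lemma 9.** *There is a jump process satisfying Assumption 3, with $N_T\le T^\alpha$ for all $T$, such that $\mathcal L_T\ge\tilde\Omega\big(T^{1-\beta}\Phi(T^\beta,T^\alpha)\big)$ for large $T$.*

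*Proof.* For each power of two $M$, let $D_M\asymp M^\beta$ be the length of the shortest phase meeting the block $[M,2M)$. Let $\mathcal R^{(M)}$ be the set given by Theorem 1(b) for $D=D_M$ and $L=M^\alpha$. For small $M$, let it be empty. Given the past, let
$$j_t=1\ \text{ with probability }\ \alpha t^{\alpha-1}\mathbf 1\{\theta_{t-1}\notin\mathcal R^{(M)}\},\qquad M\le t<2M.$$
Then $N_T\le\sum_{t=2}^T\alpha t^{\alpha-1}\le T^\alpha$.

At each time, the jump probability is constant on each rare set. By induction, the law of $\theta_t$ restricted to a rare set is a multiple of $\mu_1$ restricted to that set.

The set $\mathcal R^{(M)}$ is absorbing during its block. For $s$ in the second half of the block,
$$\Pr(\theta_s\in\mathcal R^{(M)})\ge1-\exp\big(-cM^\alpha\mu_1(\mathcal R^{(M)})\big)\ge\tilde\Omega(1).$$
By Lemma 8(i) and Theorem 1(b), every phase contained in this half has expected loss $\tilde\Omega(\Phi(D_M,M^\alpha))$. There are at least $cM^{1-\beta}$ such phases. Apply this to the last block completed by time $T$. ∎

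The second lemma shows that a jump inside a phase can cost almost the length of that phase.

**Lemma 10.** *There is an exogenous jump process, with $N_T\le T^\alpha$ for all $T$, such that $\mathcal L_T\ge\tilde\Omega(T^{\min\{1,\alpha+\beta\}})$ for large $T$.*

*Proof.* Let $a=\min\{\alpha,1-\beta\}$, and take independent indicators with $\Pr(j_t=1)=at^{a-1}$. Consider a phase inside $[T/2,T]$, of length $D\asymp T^\beta$, and number its steps from one. Since $DT^{a-1}\le C$, with probability at least $cDT^{a-1}$ it contains exactly one jump, at a step $s\in[D/3,2D/3]$.

We show that the expected loss of the phase is then at least $cD/\ell$. There are of order $T/D$ such phases, so this gives the claimed bound $\tilde\Omega(T^{a+\beta})$.

Condition on $(j_t)$. The plants $\theta$ and $\theta'$ before and after the jump are independent with law $\mu_1$. By Lemma 8(i), it suffices to treat a deterministic initial state of norm at most one. Up to the observation of $x_s$, the system is then the stationary one of Section IV.

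Fix $c_0>0$ with $\mu_1\{\|g\|\ge c_0\}>0$. Fix an island $\mathcal I$ on which $\|g\|\le c_1$, where $c_1$ is a small constant chosen below. Condition on the event $\{\theta\in\mathcal I,\ \|g(\theta')\|\ge c_0\}$, whose probability is a positive constant.

With probability $1-o(1)$, (G1) and (G2) hold and the integral in (3) is at most $D$. Then (8) gives $\mu_s(\mathcal I^c)\le De^{-cD}$. By (G1), every squared prediction error of a plant in $\Omega_1$ is at most $C\ell$. So each update multiplies the posterior density by at most $e^{C\ell}$. For a small constant $c_2$ and large $D$, we get
$$\mu_t(\mathcal I^c)\le D^{-2}\qquad\text{for }s\le t\le s+c_2D/\ell.$$

The probability that some episode of the phase with $\mu_{t_k}(\mathcal I^c)\le D^{-2}$ samples outside $\mathcal I$ is at most $1/D$. By (2), the episode running at step $s$ ends within $3\sqrt D$ steps. Let $N\asymp D/\ell$ be the number of steps in $[s+3\sqrt D,\ s+c_2D/\ell]$. With probability at least $1/2$, (G2) holds and $|u_t|\le c_1\|x_t\|$ at all of these steps.

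On that event,
$$(u_t-g(\theta')^\top x_t)^2\ge\tfrac12(g(\theta')^\top x_t)^2-c_1^2\|x_t\|^2.$$
We also have $\mathbb E[\|x_t\|^2\mid\theta,\theta']\le C$, with $C$ independent of the island. The expected loss is therefore at least $(c_0^2/32-Cc_1^2)N$. Choose $c_1$ so that this is at least $cN$. ∎

*Proof of Theorem 2.* (a) Given the parameter path, each step has expected loss at most $C$. Hence $\mathcal L_T\le CT$. For the same reason, the phases containing a jump and the last incomplete phase contribute at most $CT^\beta(1+N_T)$.

The first phase has zero loss. Any other phase, with start $s$ and length $D$, contributes at most $\mathbb E\,r_D(\theta_s,x_s)$ on the event that it has no jump. By Lemma 8(i),
$$\mathbb E\,r_D(\theta_s,x_s)\le C\int e^{-c\|x\|^2}\,\mathbb E\,r_D(\theta_s,x)\,dx.$$
Since $r_D(\theta,x)\le C(D+\|x\|^2)$, the region $\|x\|^2>\kappa\log D$ contributes at most $C$ when $\kappa$ is large. On the remaining region, Lemma 8(iii) lets us apply Theorem 1(a) with $L=1+N_T$. There are $O(T^{1-\beta})$ phases, so
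$$\mathcal L_T\le\tilde O\big(T^{\alpha+\beta}+T^{1-\beta}\Phi(T^\beta,T^\alpha)\big).$$
Together with $\mathcal L_T\le CT$ and Lemma 8(ii), this proves (a).

(b) The larger of the exponents in Lemmas 9 and 10 is $\gamma$. Use the corresponding process. Since $\gamma>\alpha$, the term $C(1+N_T)$ in Lemma 8(ii) is negligible.

(c) For exogenous jumps, the proof of (a) applies with $L=1$. Lemma 10 gives the lower bound $\tilde\Omega(T^{\min\{1,\alpha+\beta\}})$. For the other term, take no jumps at all. Lemma 8(i) and Theorem 1(b) with $L=1$ give expected loss $\tilde\Omega(\sqrt D)$ in each long phase of length $D$. The total is $\tilde\Omega(T^{1-\beta/2})$. ∎

*Proof of Corollary 1.* In the maximum defining $\gamma$, the first entry increases with $\beta$ and the other two decrease. The maximum is therefore smallest at the larger of the two crossing points,
$$\beta^*=\max\Big\{\frac23\Big(1-\frac{n+1}{n+2}\alpha\Big),\ \frac{2n-2(n-1)\alpha}{3n+1}\Big\}\in(0,1).$$
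Thus $\min_q\gamma=\min\{1,\alpha+\beta^*\}$, which is the stated formula. For $\gamma_0$, the crossing point is $\beta=2(1-\alpha)/3$. ∎

## VI. Conclusion

For single-input plants with truncated Gaussian priors and contractive closed loops, we have determined the worst-case regret of TSDE-TV up to logarithmic factors. The exponent of [1] is exact for exogenous jumps. When holding times may depend on the parameter, the best exponent is larger, depends on the order of the plant, and reaches one at $\alpha=(n+1)/(n+3)$.

The lower bounds concern this algorithm and use an irregular support. We do not claim them for convex supports or for several inputs. When the exponent is one, we prove regret at least $T/\operatorname{polylog}T$. We do not decide whether it is then linear.

## Appendix

*Proof of Lemma 1.* Let $V(\theta)=\|\Sigma_s^{-1/2}(\theta-\hat\theta_s)\|_F^2$. The integrand in (3) is at most $\frac12(e^{V(\theta)/4}+e^{V(\theta')/4})$, and the two terms have the same mean. Under $\bar{\mathbb P}$, the variable $V(\theta)$ is chi-square with $dn$ degrees of freedom. Hence (3) holds with $C=2^{dn/2}/\bar\mu_1(\Omega_1)$. By Markov's inequality and a union bound over $k\le D$, (G3) fails with probability at most $CDe^{-\ell/16}$.

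Now fix any parameter path in $\Omega_1$. Except with probability $CDe^{-\ell/4}$, we have $\|w_t\|^2\le\ell$ for all $t\le3D$. Since $\|x_{t+1}\|\le\delta\|x_t\|+\|w_t\|$, this gives (G1).

For a unit vector $v$, the variable $v^\top x_{t+1}$ is conditionally Gaussian with variance one. So the conditional mean of $\exp(-(v^\top x_{t+1})^2)$ is at most $3^{-1/2}$. On an interval of $N$ steps,
$$\Pr\Big(\sum_t(v^\top x_t)^2\le N/4\Big)\le e^{N/4}3^{-(N-1)/2}\le2e^{-N/4}.$$
Take a union bound over all intervals with $N\ge\ell$ and over a net of the unit sphere of mesh $c/\ell$. The failure probability is at most $CD^2\ell^ne^{-\ell/4}$. Under (G1), the bound $N/4$ on the net implies the bound $N/8$ on the sphere. All three failure probabilities are at most $CD^{-n-3}$. ∎

*Proof of Lemma 2.* Let $\chi=\|(\theta-\theta')^\top\Gamma\|+\|(\theta-\theta')^\top\Gamma'\|$. Put $F=A+BG'$ and
$$P=\sum_{i\ge0}(F^i)^\top(Q+G'^\top RG')F^i.$$
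Replacing $F$ by $A'+B'G'$ turns this series into $S'$. Both closed loops have norm at most $\delta$, and they differ by at most $\chi$. Hence $\|P-S'\|\le C\chi$.

Summing (1) along the noiseless trajectory with $u=G'x$ gives $P\succeq S+(G'-G)^\top R(G'-G)$. Therefore
$$S-S'+(G'-G)^\top R(G'-G)\preceq C\chi I.$$
The same holds with $\theta$ and $\theta'$ exchanged. Together the two inequalities bound $\|S-S'\|$ and $\|G-G'\|^2$ by $C\chi$.

Since $\chi\le C\|\theta-\theta'\|$, the map $S$ is Lipschitz on $\Omega_1$. By its formula, so is $G$. Combining these bounds with (G3) gives (4). ∎

*Proof of Lemma 3.* Consider only episodes with $t_k\le D$. By (G1), $\log(\det\Sigma_1/\det\Sigma_{3D})\le C\ell$. So at most $C\ell$ episodes are *cut*, meaning that $\det\Sigma_{t_{k+1}}<\frac12\det\Sigma_{t_k}$.

An uncut episode has $T_k=\tau_k$ and $\tau_{k+1}=\tau_k+1$. Between two cuts there are thus at most $3\sqrt D$ episodes, and at most $\ell$ of them have $\tau_k<\ell$. This bounds $K_D$. It also shows that all but $C\ell^2$ episodes are *regular*, meaning uncut with $\tau_k\ge\ell$.

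For a regular episode let $Y_k=\Sigma_{t_k}^{1/2}\big(\sum_{t=t_k}^{t_{k+1}-1}z_tz_t^\top\big)\Sigma_{t_k}^{1/2}$. Then
$$1+\operatorname{tr}Y_k\le\det(I+Y_k)=\frac{\det\Sigma_{t_k}}{\det\Sigma_{t_{k+1}}}\le2.$$
Using (G2), we get
$$\tfrac18\tau_k\,\omega_k(\tilde\theta_k)^2\le\operatorname{tr}Y_k\le2\log\det(I+Y_k).$$
Hence the sum of $\tau_k\omega_k(\tilde\theta_k)^2$ over regular episodes is at most $C\ell$.

For regular episodes, this gives the first bound in (5) directly. It gives the second by Cauchy–Schwarz and (2). The other episodes begun by time $t$ have total weight at most $C\ell^2\sqrt t$, and $\omega_k\le C$. ∎

*Proof of Lemma 4.* Let $e=(e_x,e_u)$ be a leading unit eigenvector of $\Sigma$. Write $\theta=\theta_\perp+e\xi^\top$ with $\xi=\theta^\top e$. Given $\theta_\perp$, the vector $\xi$ is Gaussian with covariance $\|\Sigma\|I$.

Put $a=\varepsilon\sqrt\lambda$, so that $a\le C\varepsilon\le1/2$. The event in the lemma implies
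$$\theta\in\Omega_1,\qquad\|e^\top\Gamma(\theta)\|\le a.\tag{14}$$
Fix $\theta_\perp$. If no plant $\theta_\perp+e\xi^\top$ satisfies (14), the conditional probability is zero. Otherwise fix one such plant $\theta^\circ$. Since $\|e_x^\top+e_u^\top G^\circ\|\le1/2$, we have $\|e_u\|\ge c$. Let $Y=S^\circ(A^\circ+B^\circ G^\circ)$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. The formula for the gain gives
$$G^\circ=-R^{-1}B^{\circ\top}Y,\qquad A^\circ=\big((S^\circ)^{-1}+B^\circ R^{-1}B^{\circ\top}\big)Y.\tag{15}$$

Suppose that $\theta'=\theta^\circ+e\zeta^\top$ also satisfies (14). Then $\|\zeta\|\le C$ by compactness. Both $(\theta'-\theta^\circ)^\top\Gamma^\circ$ and $(\theta'-\theta^\circ)^\top\Gamma'$ have norm at most $Ca$. By Lemma 2, $S'(A'+B'G^\circ)=Y+O(a)$. Using $B'=B^\circ+\zeta e_u^\top$ and (15), we obtain
$$H'(G'-G^\circ)=-RG^\circ-B'^\top S'(A'+B'G^\circ)=-e_u\zeta^\top Y+O(a).$$
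Multiply on the left by $e_u^\top H'^{-1}$. The left side becomes $e^\top(\Gamma'-\Gamma^\circ)$, which has norm at most $2a$. Since $e_u^\top H'^{-1}e_u\ge c$, we get $\|Y^\top\zeta\|\le Ca$.

In the left singular basis of $Y$, the coordinates of $\xi$ are independent with variance at least $\lambda$. The conditional probability of (14) is therefore at most
$$\prod_{i=1}^n\min\{1,C\varepsilon/\sigma_i\}\le\frac{C\varepsilon^n}{\prod_i(\sigma_i+\varepsilon)}.\tag{16}$$

Next take any $\theta=\theta^\circ+e\zeta^\top$, whether or not it lies in $\Omega_1$. Its state matrix is
$$A=A^\circ-\zeta e_u^\top G^\circ+\zeta e^\top\Gamma^\circ.$$
By (14) and (15), $A=M_1Y+M_2$ with $\|M_1\|\le C(1+\|\theta\|)$ and $\|M_2\|\le C\varepsilon(1+\|\theta\|)$. Weyl's inequality for singular values gives
$$|\det A|\le C(1+\|\theta\|)^n\prod_i(\sigma_i+\varepsilon).$$
By (16), the conditional probability is thus at most $\Psi_\varepsilon(\theta_\perp+e\xi^\top)$ for every value of $\xi$. Averaging proves the first claim.

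For the second claim, the measure $(1+\|\theta\|)^n\bar\mu_1(d\theta)$ is at most a constant times a centered isotropic Gaussian of large variance. Under that Gaussian, Gram–Schmidt writes $|\det A|$ as a constant times a product of independent chi variables with $1,\dots,n$ degrees of freedom. The first has a bounded density, and the others have integrable reciprocals. Hence $\Pr(|\det A|\le u)\le Cu$ for all $u>0$. Integrating this bound gives
$$\int\Psi_\varepsilon\,d\bar\mu_1\le C\int_0^1\min\{1,\varepsilon^n/u\}\,du\le C\varepsilon^n\log(1/\varepsilon).\qquad∎$$
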